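# Sharp Tail Limits for Overparameterised Weighted MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how inaccurate a local minimum of weighted maximum mean discrepancy (MMD) quantisation can be, for the kernel $e^{-(x-y)^2}$ on the line and targets satisfying $\int e^{ax^2}\,\mathrm dP^*\le M$. For $a\le1$, no number $N$ of particles guarantees any accuracy. For $a<1$, a single target defeats every $N$. For $a>1$, the worst local minimum has error $e^{-\Theta(N)}$ with unconstrained weights, but $N^{-(a-1)/2+o(1)}$ with simplex weights. Requiring the weights to sum to one therefore increases the particle threshold exponentially. We construct local minima attaining this exponent, and prove the matching upper bound through a correlation inequality for the conditioned Gaussian kernel.

## 1 Introduction

Weighted quantisation replaces a probability measure $P^*$ by $P=\sum_{i=1}^Nw_i\delta_{x_i}$, chosen to make $\operatorname{MMD}(P,P^*)$ small. The weights either lie in the simplex or, in the *relaxed* variant, are arbitrary real numbers optimised for each choice of locations. Both problems are nonconvex, so the quality of their local minima matters.

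Logarajah, Knoblauch and Sharrock (2026), henceforth LKS, proved that enough particles make every local minimum accurate, for the Gaussian kernel on the line and compactly supported targets. To reach error $\varepsilon$, they need $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ particles in the relaxed variant and $O(\varepsilon^{-4}\log(1/\varepsilon))$ in the simplex variant. They read this difference as a sign that the simplex bound is probably not tight. We ask:

> *How far beyond compact support does overparameterisation work, and does the simplex constraint really cost particles?*

We answer both questions for the classes
$$\mathcal P(a,M)=\Big\{P^*:\int e^{ax^2}\,\mathrm dP^*(x)\le M\Big\},\qquad a>0,\ M\ge2 .$$

**Table 1.** Supremum of the MMD over local minima and targets in $\mathcal P(a,M)$.

| Tails | Relaxed weights | Simplex weights |
|---|---|---|
| $a\le1$ | at least $1$ for all $N$ (Theorem 5) | at least $1$ for all $N$ (Theorem 7) |
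| $a>1$ | $e^{-\Theta(N)}$ (Theorem 4) | $N^{-(a-1)/2+o(1)}$ (Theorem 6) |

Our contributions are the following.

1. A uniform particle threshold exists if and only if $a>1$, that is, when the permitted tails are lighter than the kernel's.
2. For $a>1$, the threshold is $\Theta(\log(1/\varepsilon))$ for relaxed weights and $\varepsilon^{-2/(a-1)+o(1)}$ for simplex weights. Thus the simplex rate of LKS extends to $a>3/2$ and fails for $a<3/2$. For $a<2$, a simplex local minimum can be polynomially worse than an i.i.d. sample. For a fixed support diameter, letting $a$ grow improves their bound to $O(\varepsilon^{-\delta})$ for every $\delta>0$.
3. We show that, after conditioning a Gaussian-kernel process on finitely many values, absolute correlations are at least their unconditioned values. This controls the attraction of missed target mass, wherever the other particles lie.

## 2 Related work

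LKS is the closest work. We use its structural results on stationary points and its zero counting by Jensen's formula. Its Appendix C observes that particles at infinity would each carry a weight equal to the KKT constant. Our construction holds such particles at finite locations. The relaxed objective is studied algorithmically by Belhadji et al. (2025), and positivity of its weights by Karvonen et al. (2019). Zimmermann et al. (2026) construct spurious minima at every width for planar ReLU networks.

Ma et al. (2024) show that the *best* finite Gaussian mixture approximation converges exponentially for sub-Gaussian mixing distributions. The obstructions below therefore come from the landscape, and not from approximation power. Our exponential lower bound uses their trigonometric moment idea.

Block et al. (2022) find a transition for smoothed empirical measures when the sub-Gaussian scale crosses the bandwidth. We borrow their device of placing light atoms at geometrically increasing locations. The determinant identities we use are classical (Karlin, 1968).

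## 3 Problem setup

Let $k(x,y)=e^{-(x-y)^2}$ and $k_x=k(\cdot,x)$. Write $\|\cdot\|$ for the RKHS norm and $\mu_\rho=\int k_x\,\mathrm d\rho(x)$. The witness is $\Delta=\mu_P-\mu_{P^*}$ and the objective is $F=\|\Delta\|^2=\operatorname{MMD}^2$, so
$$\partial_{w_i}F=2\Delta(x_i),\qquad \partial_{x_i}F=2w_i\Delta'(x_i),\qquad |\Delta|\le \operatorname{MMD}.$$
The relaxed objective is $\bar F(\boldsymbol x)=\min_{\mathbf w\in\mathbb R^N}F$. Let $\bar E_N(a,M)$ and $E_N(a,M)$ denote the relaxed and simplex suprema in Table 1.

Call a configuration with positive MMD *regular* if its locations are distinct, its weights are positive, and
$$\Delta\le c,\qquad \Delta(x_i)=c,\qquad\Delta'(x_i)=0\quad(i=1,\dots,N).$$
Here $c=0$ in the relaxed variant and $0<c<1$ in the simplex variant. We use three results of LKS about configurations with positive MMD. None requires compact support.

- Local minima have distinct locations (Props. 3 and 12).
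- Stationary points with distinct locations are regular (Props. 1, 9 and 10).
- All other stationary points are unstable under the flow $\dot x_i=-\Delta'(x_i)$ (Props. 2 and 11).

We prove our upper bounds for all regular configurations. Hence any stationary point violating them is unstable.

A regular configuration has $P(\mathbb R)\le1$. In the relaxed variant, this follows by integrating $\Delta\le0$. Moreover, every $v$ in the span of the $k_{x_i}$ and their first derivatives satisfies
$$\int v\,\mathrm d(P-P^*)=\langle v,\Delta\rangle=\frac c{\sqrt\pi}\int v(y)\,\mathrm dy. \tag{1}$$

To construct local minima, we confine each particle to its own compact interval, with the intervals disjoint. We then minimise $F$ over these locations and over real weights, required to sum to one in the simplex variant. The intervals form a *trap of level $\varepsilon$* if every minimiser has interior locations, positive weights and $\operatorname{MMD}>\varepsilon$. Such a minimiser is a local minimum of the original problem.

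## 4 Relaxed variant

We first develop estimates common to both variants. Full proofs are in Appendix B.

### 4.1 Structural properties of stationary points

For a finite multiset $Z\subset\mathbb R$, let $V_Z$ be spanned by the $\partial_z^jk_z$, where $z\in Z$ and $j$ is less than the multiplicity of $z$. Let $\Pi_Z$ be the orthogonal projection onto $V_Z$, and set
$$\Gamma_Z(\cdot,x)=k_x-\Pi_Zk_x,\qquad \sigma_Z(x)=\Gamma_Z(x,x)^{1/2}\le1,\qquad \omega_Z(x)=\prod_{z\in Z}(x-z).$$
Thus $\Gamma_Z$ is the covariance after conditioning on $Z$.

**Proposition 1.** *There is a continuous symmetric function $m_Z:\mathbb R^2\to(0,2]$ such that*
$$\Gamma_Z(x,y)=\operatorname{sgn}\big(\omega_Z(x)\omega_Z(y)\big)\,\sigma_Z(x)\sigma_Z(y)\,\kappa_Z(x,y),\qquad \kappa_Z(x,y)=\exp\Big(-\frac12\int_x^y\!\!\int_x^y m_Z\Big).$$
*In particular, $\kappa_Z\ge k$. Moreover, $\kappa_Z(x,y)\ge k(x,z)k(z,y)$ for every $z\in Z$.*

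The last inequality says that an intermediate particle relays attraction. For $x\notin Z$, define
$$f_x^Z=\Gamma_Z(\cdot,x)/\sigma_Z(x),\qquad g_x^Z=\partial_xf_x^Z .$$
Since $\langle f^Z_x,f^Z_{x'}\rangle=\kappa_Z(x,x')$ for $x'$ near $x$, Proposition 1 gives
$$g_x^Z(y)=f_x^Z(y)\int_x^ym_Z(s,x)\,\mathrm ds,\qquad\|f^Z_x\|=1,\qquad\|g^Z_x\|^2=m_Z(x,x)\le2. \tag{2}$$

**Proposition 2.** *Let $\Lambda\ge2$, and let $Z$ consist of at most $\Lambda$ points of $[-\Lambda,\Lambda]$. Write $A\lesssim B$ if $A\le C\Lambda^CB$ for an absolute constant $C$. Put $\varphi(x)=\min\{1,e^{2\Lambda-|x|}\}$.*

*(a) If $|y|\le\Lambda$, then $\kappa_Z(y,x)\le\varphi(x)$ for all $x$, and $\int_y^xm_Z(s,x)\,\mathrm ds\gtrsim x-y$ for $x>y$.*

*(b) Every $v\in V_Z$ satisfies $\|v\|_{L^1}\lesssim\|v\|$.*

*Suppose further that $Z\neq\emptyset$ and $u=\max Z<x$.*

*(c) If $-\Lambda\le y<u$, then $\kappa_Z(y,x)\gtrsim\kappa_Z(y,u)\kappa_Z(u,x)/\max\{1,x-u\}$.*

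*(d) We have $\left|\int g_x^Z(y)\,\mathrm dy\right|\lesssim\kappa_Z(u,x)$.*

Testing (1) against $g_x^Z$ balances the forces on a distant particle $x$. Part (c) bounds the inward pull of missed mass from below, and part (d) bounds the outward push due to $c$ from above. The common factor $\kappa_Z(u,x)$ cancels, with the following consequence.

**Proposition 3.** *Fix $a>1$, $M\ge2$ and $\delta>0$, and let $L_0$ be sufficiently large. Consider a regular configuration with MMD $\varepsilon$ for a target in $\mathcal P(a,M)$. Put*
$$L=\max\{L_0,\log(1/\varepsilon)\},\qquad R^2=\Big(\frac{a+1}{a(a-1)}+\delta\Big)L .$$

*(a) For $t\ge R$, there are $O(t^2)$ particles in $[-t,t]$.*

*(b) If some particle lies outside $[-R,R]$, then $c\ge\exp\big(-(\frac{a+1}{a-1}+2\delta)L\big)$.*

### 4.2 Tails lighter than the kernel

**Theorem 4.** *For $a>1$, there is $C=C(a,M)$ such that $e^{-CN}\le\bar E_N(a,M)\le Ce^{-N/C}$ for all $N$.*

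Since $c=0$, Proposition 3 confines all particles to $[-R,R]$ and gives $N=O(L)$. This proves the upper bound.

### 4.3 Critical and heavier tails

**Theorem 5.** *For $a\le1$, we have $\bar E_N(a,M)\ge1$ for all $N$. For $a<1$ and $\delta>0$, there is one target in $\mathcal P(a,2)$ for which $\bar F$ has, for every $N$, a local minimum with $\operatorname{MMD}>1-\delta$.*

## 5 Simplex variant

The simplex constraint leaves the critical tail unchanged, but changes the rate.

**Theorem 6.** *For $a>1$,*
$$E_N(a,M)=N^{-(a-1)/2+o(1)}\qquad\text{as }N\to\infty .$$
*Moreover, one target in $\mathcal P(a,2)$ has local minima attaining this rate along an infinite sequence of $N$.*

**Theorem 7.** *Both assertions of Theorem 5 hold for simplex weights.*

### 5.1 Counting distant particles

**Proposition 8.** *In the setting of Proposition 3, suppose the weights lie in the simplex and some particle lies outside $[-R,R]$. Then at most $6L\varepsilon/c$ particles lie outside $[-2L,2L]$.*

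Propositions 3 and 8 give
$$N\le O(L^2)+6L\varepsilon\exp\big((\tfrac{a+1}{a-1}+2\delta)L\big)=O\big(\varepsilon^{-2/(a-1)-3\delta}\big).$$
This proves the upper bound in Theorem 6.

### 5.2 Constructing poor local minima

We leave an atom on the left uncovered and store its mass in many particles on the right. For $a\ge1$ and large $R$, define a *ladder* by $y_j=(4a+2)^jR$ and
$$p_0=e^{-aR^2}/R,\quad J_0=[R-\tfrac14,R+\tfrac14],\qquad p_j=e^{-2ay_j^2},\quad J_j=[y_j,\tfrac12y_{j+1}]\quad(j\ge1).$$
Let $\lambda_I=\sum_{j<I}p_j\delta_{y_j}$, with total mass $p\sim p_0$. Then $\int e^{ax^2}\mathrm d\lambda_I\to0$ as $R\to\infty$, uniformly in $I$.

**Proposition 9.** *Fix $0<b<a$. Suppose that*
$$P-P^*=\rho+\sum_{j<I}w_j\delta_{x_j}-\lambda_I,\qquad x_j\in J_j,\qquad e^{-bR^2}\le w_j\le2.$$
*Suppose also that $\rho$ has bounded total variation, is supported in $(-\infty,R/2]$, and satisfies $\sup_{J_0}|\mu_\rho'|=o(p_0)$. For large $R$, uniformly in $I$, the derivative $\Delta'(x_j)$ is negative when $x_j$ is the left endpoint of $J_j$, and positive when it is the right endpoint.*

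Each particle pushes the next one beyond its atom, and that atom pulls it back. Once the first particle is held in place, arbitrarily many others can follow.

**Proposition 10.** *Let $a>1$, and let $\nu$ be a probability measure with $K$ atoms. Fix $\theta,b>0$ with*
$$a-1<(a+1)\theta^2<b<a. \tag{3}$$
*For a large integer $I$, define $R$ by $I=e^{(b-a\theta^2)R^2}$, and let $\eta=e^{-a\theta^2R^2}/R$. Then*
$$P^*=(1-\eta-p)\,\nu+\eta\,\delta_{-\theta R}+\lambda_I$$
*has a simplex trap of level $\eta/2$ with $K+I$ particles.*

*Proof of the lower bounds in Theorem 6.* We have $\eta=I^{-a\theta^2/(b-a\theta^2)+o(1)}$. As $b\uparrow a$ and $\theta^2\downarrow\frac{a-1}{a+1}$, the ratio $a\theta^2/(b-a\theta^2)$ tends to $(a-1)/2$. The added atoms contribute $o(1)$ to $\int e^{ax^2}\mathrm dP^*$. Taking $\nu=\delta_0$ gives the bound on $E_N$.

A trap survives small perturbations of the target in total variation. Indeed, minimisers for the perturbed targets have bounded weights and accumulate only at minimisers for the original one.

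Starting from $\delta_0$, apply Proposition 10 repeatedly, taking the previous target as $\nu$ and letting $(\theta,b)$ approach the limits above. At stage $n$, choose $I$ so large that the exponential moment grows by at most $2^{-n}$, and that $K$ and the factor $1/R$ change the exponent by at most $1/n$. We can also make the total variation changes summable, and small enough to preserve every earlier trap in the limit. The limiting target belongs to $\mathcal P(a,2)$ by Fatou's lemma. ∎

## 6 Conclusion

**Summary.** Uniform overparameterisation guarantees extend to the sub-Gaussian class $\mathcal P(a,M)$ exactly when $a>1$. Throughout this range, relaxed weights need logarithmically many particles, while simplex weights need polynomially many, with exponent $2/(a-1)$.

**Limitations and future work.** These are worst-case results, and we do not estimate how often an algorithm enters the traps. We have not identified the constant in the relaxed exponent. At $a=1$, our targets depend on $N$, and we do not decide whether one target can defeat every $N$.

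# Supplementary Materials

## A Background and preliminaries

For $\alpha,\beta\in\mathbb R^n$, let
$$\tau(\alpha;\beta)=\frac{\det[e^{2\alpha_i\beta_j}]}{\prod_{i<j}(\alpha_j-\alpha_i)(\beta_j-\beta_i)},\qquad \tau(\emptyset;\emptyset)=1.$$
Up to a constant, this is the Harish-Chandra–Itzykson–Zuber integral. Write $As$ for the multiset $A$ with $s$ added. We use four standard facts.

**(T1)** By extended total positivity, $\tau$ extends to a positive analytic function on $\mathbb R^n\times\mathbb R^n$. It is unchanged by permuting either argument or exchanging the two.

**(T2)** We have $\tau(\alpha+t\mathbf 1;\beta)=e^{2t\sum_j\beta_j}\tau(\alpha;\beta)$, and $\tau(\mathbf 0;\beta)$ does not depend on $\beta$.

**(T3)** Sylvester's determinant identity reads
$$\tau(A;B)\,\tau(Ass';Btt')\,(s'-s)(t'-t)=\tau(As;Bt)\tau(As';Bt')-\tau(As;Bt')\tau(As';Bt).$$

**(T4)** The Schur complement formula gives
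$$\Gamma_Z(x,y)=e^{-x^2-y^2}\omega_Z(x)\omega_Z(y)\,\tau(Zx;Zy)/\tau(Z;Z).$$
This extends to repeated points because divided differences give a basis of $V_Z$ that is continuous in $Z$.

## B Proofs

### B.1 Relaxed variant

**Proof of Proposition 1.** Let $\Psi=\log\tau$ and $S(\alpha;\beta)=[\partial_{\alpha_i}\partial_{\beta_j}\Psi]$. Letting $s'\to s$ and $t'\to t$ in (T3) gives
$$\partial_s\partial_t\Psi(As;Bt)=\frac{\tau(A;B)\,\tau(Ass;Btt)}{\tau(As;Bt)^2}>0. \tag{4}$$
By (T2), $\sum_i\partial_{\alpha_i}\Psi=2\sum_j\beta_j$. Hence the columns of $S$ sum to $2$, and so do its rows, by symmetry. Thus $S/2$ is doubly stochastic, and $\|S\|_{\rm op}\le2$.

Set $m_Z(s,t)=\partial_s\partial_t\Psi(Zs;Zt)\in(0,2]$. Then
$$-2\log\kappa_Z(x,y)=\Psi(Zx;Zx)+\Psi(Zy;Zy)-2\Psi(Zx;Zy),$$
and (T4) gives the formula for $\Gamma_Z$.

If $Z=Yz$, order $Zx$ and $Zy$ as $\alpha=(Y,x,z)$ and $\beta=(Y,z,y)$. With $\gamma_s=\alpha+s(\beta-\alpha)$,
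$$-2\log\kappa_Z(x,y)=\int_0^1\!\!\int_0^1(\beta-\alpha)^\top S(\gamma_s;\gamma_t)(\beta-\alpha)\,\mathrm ds\,\mathrm dt\le2(x-z)^2+2(z-y)^2.\qquad∎$$

**Proof of Proposition 2.** We first bound $m_Z$ from below near the diagonal. Determinants of a positive semidefinite kernel are inner products of exterior products, so $\tau$ is a positive semidefinite kernel. Cauchy–Schwarz gives $\Psi(\alpha;\alpha)+\Psi(\beta;\beta)\ge2\Psi(\alpha;\beta)$, and letting $\beta\to\alpha$ shows $S(\alpha;\alpha)\succeq0$. Since $S\mathbf 1=2\cdot\mathbf 1$, it follows that $S(\alpha;\alpha)\succeq\frac2n\mathbf 1\mathbf 1^\top$. Therefore $m_Z(s,s)\ge2/(\Lambda+1)$.

By (4), $\partial_{\beta_j}\Psi$ increases in each $\alpha_i$. Comparison with constant vectors, using (T2), gives
$$2\min\alpha\le\partial_{\beta_j}\Psi(\alpha;\beta)\le2\max\alpha. \tag{5}$$
Applying this to (4) yields $|\partial_t\log m_Z(s,t)|\le4\operatorname{diam}(Zs)$. Consequently,
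$$m_Z(s,t)\gtrsim1\qquad\text{if }|s|\le2\Lambda\text{ and }|s-t|\le2/\Lambda. \tag{6}$$
We also record the rank-one update
$$\sigma_{Zz}(x)^2=\sigma_Z(x)^2\big(1-\kappa_Z(z,x)^2\big), \tag{7}$$
which extends to $z\in Z$ by continuity.

*(a)* Put $q(y,x)=\int_y^xm_Z(s,x)\,\mathrm ds=-\partial_x\log\kappa_Z(y,x)$. For $y<x\le2\Lambda$, (6) gives $q\gtrsim x-y$.

Now let $x\ge2\Lambda$. Iterating (7) shows that $\sigma_Z$ is nondecreasing on $(\Lambda,\infty)$. By (T4) and (5),
$$q=\partial_t\big[\Psi(Zx;Zt)-\Psi(Zy;Zt)\big]_{t=x}\ge\frac{\sigma_Z'}{\sigma_Z}(x)+2x-\frac{\omega_Z'}{\omega_Z}(x)-2\Lambda\ge x-\Lambda.$$
This is at least $\max\{1,(x-y)/3\}$. Integration and reflection give $\kappa_Z(y,x)\le\varphi(x)$.

*(b)* Iterating (7) and using (a) gives $\|\Pi_Zk_x\|^2=1-\sigma_Z(x)^2\le\Lambda\varphi(x)^2$. Thus $|v|\le\sqrt\Lambda\,\|v\|\,\varphi$, which we integrate.

*(c)* Write $Z=Yu$. By (T3),
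$$\tau(Y;Y)\tau(Zs;Zt)=\tau(Ys;Yu)\tau(Yu;Yt)\,\Theta(s,t),\qquad\Theta(s,t)=\frac{\exp(\int_u^s\int_u^tm_Y)-1}{(s-u)(t-u)},$$
with $\Theta$ extended continuously. Hence
$$\frac{\kappa_Z(y,x)}{\kappa_Z(y,u)\kappa_Z(u,x)}=\frac{\Theta(y,x)\,\Theta(u,u)}{\Theta(y,u)\,\Theta(u,x)}.$$
Both factors in the last denominator are averages of $m_Y$, and so are at most $2$. Also $\Theta(u,u)=m_Y(u,u)\gtrsim1$. By (6),
$$\int_y^u\!\!\int_u^xm_Y\gtrsim\min\{1,u-y\}\min\{1,x-u\}.$$
Since $u-y\le2\Lambda$ and $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$, we obtain $\Theta(y,x)\gtrsim1/\max\{1,x-u\}$.

*(d)* Abbreviate $\sigma=\sigma_Z(x)$ and $\kappa=\kappa_Z(u,x)$. If $x\le u+1$, then $\kappa\ge e^{-1}$, and the claim follows from (2) and (b), applied to $V_{Zxx}$.

Let $x>u+1$, and put $G(y)=(\partial_x+\partial_y)\Gamma_Z(x,y)$. Suppose first that $Z$ has distinct points. For $z\in Z$, write $f_z=f_z^{Z\setminus z}$ and $g_z=g_z^{Z\setminus z}$. Then $\Gamma_Z(x,y)=\Gamma_{Z\setminus z}(x,y)-f_z(x)f_z(y)$. Invariance under joint translation of $Z$, $x$ and $y$ therefore gives
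$$G(y)=-\sum_{z\in Z}\partial_z\Gamma_Z(x,y)=\sum_{z\in Z}\big[g_z(x)f_z(y)+f_z(x)g_z(y)\big].$$

The function $g_z$ lies in $V_{Zz}$ and is orthogonal to $V_{Z\setminus z}$ and to $f_z$. It therefore spans the orthogonal complement of $V_Z$ in $V_{Zz}$. By (7),
$$|g_z(x)|=\|g_z\|\,\sigma\,\kappa_Z(z,x)\le\sqrt2\,\sigma\kappa.$$
Since $x-z\ge1$, (2) and (6) give $|f_z(x)|\lesssim|g_z(x)|$. Using (b), we conclude that
$$\|G\|_{L^1}\lesssim\sigma\kappa,\qquad|G(x)|\lesssim\sigma^2\kappa^2.$$
These bounds extend to repeated points by (T4) and Fatou's lemma.

Finally, since $G(x)=2\sigma\,\sigma_Z'(x)$,
$$g_x^Z(y)=\frac{G(y)}\sigma-\partial_yf_x^Z(y)-\frac{G(x)}{2\sigma^2}f_x^Z(y).$$
The first term has $L^1$ norm $\lesssim\kappa$, and the second integrates to zero. By (a) and (b), the third has $L^1$ norm $\lesssim\kappa\,\varphi(x)(\Lambda+|x|)^C\lesssim\kappa$. ∎

**Proof of Proposition 3.** Constants may now depend on $a$, $M$ and $\delta$. Put $h=c-\Delta$. Then $c\le\varepsilon\le2$, $0\le h\le2\varepsilon$ and $\int h\,\mathrm dP^*=\varepsilon^2$.

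Define $r\ge0$ by $Me^{-ar^2}=\varepsilon/4$. Then $r^2\le L/a+O(1)$ and $r+1\le R\le L$. Markov's inequality gives
$$\int_{[-r,r]}h\,\mathrm dP^*\ge\varepsilon^2/2. \tag{8}$$

*(a)* Choose $y_*\in[-r,r]$ with $h(y_*)\ge\varepsilon^2/2$. The function $h$ is entire, vanishes at every particle, and satisfies $|h(s+is')|\le3e^{s'^2}$. Jensen's formula on the disc of radius $4t$ about $y_*$ bounds the number of zeros within distance $2t$ by $(\log(6/\varepsilon^2)+16t^2)/\log2=O(t^2)$.

*(b)* Let $x$ have the smallest modulus among particles outside $[-R,R]$. By reflection, assume $x>R$. Let $Z$ consist of the particles in $[-L,R]$, each counted twice. By (a), Proposition 2 applies with $\Lambda=L^3$. Put $u=\max Z$, or $u=-L$ if $Z$ is empty. We drop $Z$ from the notation.

*Step 1: missed mass.* By (1), the functional $T(v)=\frac c{\sqrt\pi}\int v-\langle v,\Delta\rangle$ vanishes on $V_Z$. Hence $h(y)=T(k_y)=T(\Gamma(\cdot,y))$. For $|y|\le r$, Proposition 2(b) on $V_{Zy}$ gives $h(y)\lesssim\varepsilon\sigma(y)$. By (8),
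$$\int_{[-r,r]}\sigma\,\mathrm dP^*\gtrsim\varepsilon\ge e^{-L}. \tag{9}$$

*Step 2: a relay near the origin.* Jensen's inequality gives $\mu_{P^*}(0)\ge1/M$. If $\varepsilon\le1/(2M)$, then $\mu_P(0)\ge1/(2M)$, so some particle $z$ has $z^2\le\log(2M)$, and this particle belongs to $Z$. Otherwise $r=O(1)$. In either case, Proposition 1 yields
$$\kappa(y,s)\ge\exp\big(-r^2-s^2-O(1+r+|s|)\big)\qquad(|y|\le r,\ s\in\mathbb R). \tag{10}$$

*Step 3: the force balance.* The function $g=g_x^Z$ is admissible in (1). It vanishes on $Z$. Since $\omega_Z\ge0$, (2) shows that it is nonpositive to the left of $x$ and nonnegative to the right. Therefore
$$\Phi:=\int_{[-r,r]}|g|\,\mathrm dP^*\le\int_{y>x}g\,\mathrm dP^*+\frac c{\sqrt\pi}\int g\,\mathrm dy+\int_{y<-L}|g|\,\mathrm dP. \tag{11}$$

For $y>x$, we have $g(y)\le2(y-x)\le e^{a(y^2-x^2)}$. The first term is thus at most $Me^{-ax^2}$. The second is $\lesssim c\,\kappa(u,x)$ by Proposition 2(d), and is zero if $Z$ is empty.

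A particle $y<-L$ has $|y|\ge x$. By (2) and the positivity of $m$,
$$|g(y)|\le2(x-y)\,\kappa(y,u)\kappa(u,x)\le4|y|\varphi(y)\,\kappa(u,x).$$
Moreover, $\mu_P(t)\le c+\mu_{P^*}(t)\le c+Me^{-t^2/2}$. Each unit interval to the left of $-L$ therefore has $P$-mass $O(c+e^{-L^2/2})$. Summing over these intervals, (11) becomes
$$\Phi-Me^{-ax^2}\lesssim(c+e^{-L^2/2})\,\kappa(u,x). \tag{12}$$

*Step 4: the inward pull.* For $|y|\le r$, we have $x-y\ge1$, and Proposition 2(a) gives $|g(y)|\gtrsim\sigma(y)\kappa(y,x)(x-y)$. By (9) and (10),
$$\Phi\ge\exp\big(-(1+1/a)L-x^2-O(x)\big).$$
Since $x\ge R$, the quantity $(a-1)x^2$ exceeds $(1+1/a)L$ by at least a fixed positive multiple of $x^2$. Thus $\Phi\ge2Me^{-ax^2}$.

For a second bound, note that $\kappa(y,x)\ge\kappa(u,x)$ when $u\le y\le r$. When $-r\le y<u$, we have $|u|\le R$, and Proposition 2(c) gives $\kappa(y,x)(x-y)\gtrsim\kappa(y,u)\kappa(u,x)$. Using (9) and (10) again,
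$$\Phi\ge\exp\big(-(1+1/a)L-R^2-O(\sqrt L)\big)\,\kappa(u,x).$$
Insert both bounds into (12) and cancel $\kappa(u,x)$. The claim follows because $(1+1/a)L+R^2=(\frac{a+1}{a-1}+\delta)L$. ∎

**Proof of the lower bound in Theorem 4.** Take $P^*=(1-p)\delta_0+p\operatorname{Unif}[0,2\pi\sqrt N]$ with $p=e^{-4\pi^2aN}$. This target belongs to $\mathcal P(a,2)$.

Given any $N$ locations, choose a polynomial $Q$ of degree $N$ that vanishes at every $e^{ix_j/\sqrt N}$ and whose coefficients have unit $\ell^2$ norm. The function $v(y)=e^{-y^2}|Q(e^{iy/\sqrt N})|^2$ vanishes at the particles, and $\int v\,\mathrm dP^*\ge pe^{-4\pi^2N}$ by Parseval's identity. The Fourier formula for the RKHS norm gives $\|e^{-y^2+ity}\|=e^{t^2/4}$, so $\|v\|\le(N+1)e^{N/4}$. Every configuration therefore has $\operatorname{MMD}\ge e^{-CN}$.

It remains to exhibit a local minimum. Minimise $F$ over nonnegative measures with at most $N$ atoms. A minimiser exists: the weights in a minimising sequence are bounded, and deleting atoms that escape to infinity does not increase the limiting objective.

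At a minimiser, $\int\Delta\,\mathrm dP=0$, so $\int\Delta\,\mathrm dP^*<0$. If there were fewer than $N$ atoms, adding one where $\Delta<0$ would reduce $F$. Thus there are $N$ distinct atoms with positive weights. The optimal real weights remain positive at nearby locations, so this is a local minimum of $\bar F$. ∎

**Proof of Theorem 5.** *A single target for $a<1$.* We treat both variants. Choose $B\ge3$ and $a'$ with $a<a'<(1-1/B)^2$. Put $t_j=B^jR$ and $q_j=e^{-a't_j^2}$, and let
$$P^*=\Big(1-\sum_{j\ge0}q_j\Big)\delta_0+\sum_{j\ge0}q_j\delta_{t_j}.$$
For large $R$, this belongs to $\mathcal P(a,2)$. Confine particle $j$ to $[t_j-1,t_j+1]$ for $0\le j<N$, and take a minimiser. The following estimates hold as $R\to\infty$, uniformly in $j$ and $N$.

The Gram matrix is within $o(1)$ of the identity in operator norm, so the weights are bounded. All other particles and atoms are at distance at least $(1-1/B)t_j-2$ from interval $j$, and are geometrically spaced. Together they contribute $o(q_j)$ to $\Delta$ and $\Delta'$ there.

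Weight optimality gives $w_j=c+q_jk(x_j,t_j)+o(q_j)$. Here $c=0$ in the relaxed variant, while summing over $j$ gives $Nc=1-o(1)$ in the simplex variant. Hence $w_j>0$. If $x_j=t_j\pm1$, then $\Delta'(x_j)=\pm2q_j/e+o(q_j)$, and moving inwards reduces $F$. Finally, $\Delta(0)=-1+o(1)$. One sufficiently large $R$ thus gives a trap of level $1-\delta$ for every $N$.

*The bound $\bar E_N\ge1$.* It suffices to treat $a=1$. Fix distinct $z_1,\dots,z_N\in(0,\frac14)$, put $q=\frac12e^{-(R+1/4)^2}$, and take
$$P^*=(1-q)\delta_{-1/2}+\frac qN\sum_i\delta_{R+z_i}\in\mathcal P(1,2).$$
Confine the particles to fixed small intervals around the $R+z_i$, inside $[R,R+\frac14]$. There $k_{-1/2}=o(q)$.

Translate by $-R$ and divide the weights by $q$. Up to a constant, $F/q^2$ becomes the squared MMD to $N^{-1}\sum_i\delta_{z_i}$, plus a term linear in the weights whose coefficients tend uniformly to zero. As $R\to\infty$, minimisers converge to the exact fit, and so are interior. In the original coordinates, $\Delta(-1/2)\to-1$. ∎

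### B.2 Simplex variant

**Proof of Proposition 8.** Call a quantity *negligible* if it is $O(e^{-L^{5/4}})$. Since $c\ge e^{-O(L)}$, such quantities are smaller than any fixed power of $c$ or $\varepsilon$. The moment bound shows that $\mu_{P^*}$ and its first two derivatives are $O(e^{-t^2/3})$ at $t$.

Put $v_j=\max\{x_j-L,0\}$. Symmetrising $\sum_jw_jv_j\Delta'(x_j)=0$ gives
$$\sum_{i,j}w_iw_j(v_j-v_i)(x_j-x_i)k(x_i,x_j)=-\sum_jw_jv_j\mu_{P^*}'(x_j)=O(e^{-L^2/4}). \tag{13}$$
Every summand on the left is nonnegative.

Fix a particle $x_j>2L$. Let $W=[x_j-L^{2/3},x_j+L^{2/3}]$ have $P$-mass $q$ and barycentre $z$. Since $\mu_P(x_j)\ge c$, we have $q\ge c/2$. Restricting (13) to pairs in $W$ shows that $\int_W(y-z)^2\,\mathrm dP$ is negligible.

By Taylor expansion about $z$, the function $\Delta-qk_z$ is then negligible in $C^2[x_j-1,x_j+1]$. The equations $\Delta(x_j)=c$ and $\Delta'(x_j)=0$ imply $x_j-z=o(1)$ and $q=(1+o(1))c$. Hence $\Delta''<0$ on $[x_j-\frac12,x_j+\frac12]$, so this interval contains no other particle. By Chebyshev's inequality, the rest of $W$ has negligible mass. Thus $w_j\ge c/2$. The same holds for $x_j<-2L$.

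Finally, $v=\pi^{-1/2}\int_{-L}^Lk_t\,\mathrm dt$ satisfies $0\le v\le1$ and $\|v\|\le2L$. It is negligible outside $[-2L,2L]$, and $1-\int v\,\mathrm dP^*$ is negligible. Since $|\int v\,\mathrm d(P-P^*)|\le2L\varepsilon$, the $P$-mass outside $[-2L,2L]$ is at most $3L\varepsilon$. Dividing by $c/2$ proves the claim. ∎

**Proof of Proposition 9.** A signed mass $v$ at $z$ contributes $-v\psi(x-z)$ to $\Delta'(x)$, where $\psi(t)=2te^{-t^2}$ decreases for $t\ge1$. On $J_j$, all particles and atoms of index greater than $j$ contribute $O(y_je^{-(2a+1)^2y_j^2})$ in total.

At the endpoints of $J_0$, the atom $y_0$ contributes $\pm p_0\psi(1/4)$, and everything else contributes $o(p_0)$. Now let $j\ge1$.

At the right endpoint $(2a+1)y_j$, the atom $y_j$ contributes $p_j\psi(2ay_j)\ge e^{-(4a^2+2a)y_j^2}$. The earlier masses, including $\rho$, have total variation $O(j)$ and lie at distance at least $(2a+\frac12)y_j$. Since $(2a+\frac12)^2>4a^2+2a$, the atom $y_j$ dominates.

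At the left endpoint $y_j$, put $t=y_j-y_{j-1}=(4a+1)y_{j-1}$. Particle $j-1$ contributes at most $-e^{-bR^2-O(R)}\psi(t)$. Indeed, $x_{j-1}\ge y_{j-1}$ if $j\ge2$, and $x_0\ge R-\frac14$. Positive contributions can come only from three sources:

- the atom $y_{j-1}$, which contributes at most $e^{-aR^2}\psi(t)$;
- the earlier atoms and $\rho$, which contribute $O(\psi(t+y_{j-1}/2))=O(e^{-aR^2}\psi(t))$;
- the later particles, which also contribute $O(e^{-aR^2}\psi(t))$.

As $b<a$, the negative contribution dominates. ∎

**Proof of Proposition 10.** Write $\nu'=(1-\eta-p)\nu=\sum_i\nu_i'\delta_{z_i}$. Fix disjoint compact intervals $U_i$ centred at the $z_i$, with union $U$. Confine $K$ particles to the $U_i$, and the other $I$ to $J_0,\dots,J_{I-1}$. Write a minimiser as
$$P=P_0+\sum_{j<I}w_j\delta_{x_j},\qquad P_0=\sum_iv_i\delta_{s_i}.$$
Constants may depend on $a,\theta,b,\nu$. The Gram matrix is uniformly positive definite, so the weights are bounded. Since the only constraint on them is their sum, $\Delta$ takes a common value $c\in\mathbb R$ at all particles.

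*Step 1: the central particles.* Set
$$\rho_0=P_0-\nu',\qquad\chi=\Delta-\mu_{\rho_0},\qquad d=\sum_i\big(|v_i-\nu_i'|+|v_i||s_i-z_i|\big).$$
The functions $k_{z_i}$ and $(k_{s_i}-k_{z_i})/(s_i-z_i)$ are uniformly linearly independent, where the quotient is a derivative if $s_i=z_i$. Thus $\|\mu_{\rho_0}\|\asymp d$. Also, $|\int f\,\mathrm d\rho_0|\le d\,\|f\|_{C^1(U)}$ for smooth $f$.

Compare $P$ with the configuration that replaces $P_0$ by $\nu'$ and shares the mass $s=\rho_0(\mathbb R)$ equally among $x_1,\dots,x_{I-1}$. Its witness is $\chi+s\bar k$, where $\bar k$ is the average of the corresponding kernel sections. We have $|s|\le d$, $\|\bar k\|=o(1)$ and $\langle\chi,\bar k\rangle=c+o(d)$. Expanding $\|\chi+\mu_{\rho_0}\|^2\le\|\chi+s\bar k\|^2$ gives
$$d\le C\big(|c|+\|\chi\|_{C^1(U)}\big). \tag{14}$$

*Step 2: the weights.* Let $\zeta=e^{-(a+1)\theta^2R^2}$. By (3),
$$e^{-R^2+O(R)}\zeta=o(p_0),\qquad p_0=o(\eta/I),\qquad\eta/I=o(\zeta),\qquad e^{O(R)}\zeta=o(\eta). \tag{15}$$
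Gaussian decay and the equations $\Delta(x_j)=c$ give
$$\begin{aligned}
\|\chi\|_{C^1(U)}&\le e^{O(R)}\big(\zeta+e^{-R^2}|w_0|\big),\\
|w_0-c|&\le O(p_0)+e^{-R^2+O(R)}(d+\zeta),\\
|w_j-c|&=O(e^{-3aR^2})\qquad(j\ge1).
\end{aligned}$$
Substituting into (14) yields $d\le C|c|+e^{O(R)}\zeta$, and then $w_0=(1+o(1))c+O(p_0)$.

The mass constraint is $\sum_jw_j=\eta+p-s$. Since $I\le e^{aR^2}$, it gives $Ic=(1+o(1))\eta+O(|c|)$. By (15), uniformly in $j$,
$$c\sim w_j\sim\eta/I=e^{-bR^2}/R,\qquad d\le e^{O(R)}\zeta .$$
In particular, all weights are positive and each $s_i$ is interior to $U_i$.

*Step 3: the ladder.* The measure $\rho=\rho_0-\eta\delta_{-\theta R}$ satisfies
$$\sup_{J_0}|\mu_\rho'|\le e^{-R^2+O(R)}\zeta=o(p_0).$$
Apply Proposition 9 with any exponent between $b$ and $a$. If some $x_j$ were an endpoint of $J_j$, moving it inwards would reduce $F$. All locations are therefore interior. Finally,
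$$\Delta(-\theta R)=-\eta+O(d+w_0+p_0)=-(1+o(1))\eta,$$
so $\operatorname{MMD}>\eta/2$. ∎

**Proof of Theorem 7.** The single target for $a<1$ was treated in the proof of Theorem 5. For $a=1$, fix $N$ and take $P^*=(1-p)\delta_{-1/2}+\lambda_N$, which belongs to $\mathcal P(1,2)$ for large $R$. Confine the particles to $J_0,\dots,J_{N-1}$.

As $R\to\infty$, the Gram matrix tends to the identity and $\mu_{P^*}$ tends to zero on these intervals. The optimal weights therefore tend to $1/N$. The measure $\rho=-(1-p)\delta_{-1/2}$ satisfies
$$\sup_{J_0}|\mu_\rho'|=O\big(Re^{-(R+1/4)^2}\big)=o(p_0).$$
By Proposition 9, every minimiser is interior. Since $\Delta(-1/2)\to-1$, we obtain $E_N(1,2)\ge1$. The classes with $a\le1$ and $M\ge2$ contain $\mathcal P(1,2)$, which completes the proof. ∎
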